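\documentclass[12pt]{elsarticle}
\journal{}
\makeatletter
\def\ps@pprintTitle{%
 \let\@oddhead\@empty
 \let\@evenhead\@empty
 \let\@oddfoot\@empty
 \let\@evenfoot\@empty
}
\makeatother

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\Box\hspace{2mm}$\end{trivlist}}

\renewcommand{\phi}{\varphi}
\newcommand{\DF}{{\sf DF}}
\newcommand{\GF}{{\sf GF}}
\newcommand{\GDF}{{\sf GDF}}

\begin{document}

\begin{frontmatter}
\title{Complexity of Responsibility Gap and Diffusion in Sequential Mechanisms: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a collective decision violates a constraint, the responsibility may fall on nobody (a gap) or on several agents (diffusion). For mechanisms in which the agents act once each, in a fixed order, and the constraint is a Boolean formula, Jiang and Naumov proved that ruling out diffusion is $\Pi_2$-complete, ruling out gaps is $\Pi_3$-complete, and ruling out both is $\Pi_2$-complete. This article gives a short proof of their result. The key step shows that such a mechanism has neither defect exactly when its constraint is satisfiable and there is no diffusion for the constraint or for its negation.
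\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Motivation}

Loans, medical treatments, and pardons are often decided by several parties, human or artificial, acting one after another. If the result is harmful, one would like to be able to point to exactly one party who is responsible. A decision-making mechanism can miss this target in two ways. It has a {\em responsibility gap} if some harmful outcome leaves nobody responsible, and it has {\em diffusion of responsibility} if some harmful outcome leaves two or more parties responsible.

Jiang and Naumov~\cite{jn25} determined how hard it is to check for these defects when each agent acts once, in a fixed order, and the acceptable outcomes are described by a Boolean formula. They proved that the set $\DF$ of diffusion-free mechanisms is $\Pi_2$-complete, the set $\GF$ of gap-free mechanisms is $\Pi_3$-complete, and the set $\GDF=\GF\cap\DF$ is $\Pi_2$-complete. The unexpected part of this result, and by far the longest to prove, is that $\GDF$ lies in $\Pi_2$. The purpose of this article is to give a simple reason for it.

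Several other works study gaps in related settings. Shi~\cite{s24} considered explicitly given game trees, where gaps can be detected in polynomial time. Jiang and Naumov~\cite{jn25higher} proved $\Pi_{2d+1}$-completeness for the absence of gaps of ``order'' $d$; the case $d=1$ is the set $\GF$. Naumov and Tao~\cite{nt25gap} held agents responsible for {\em both} outcomes of a binary decision and showed that, under perfect information, the mechanisms without gaps are then the ``elected dictatorships''. Mohsen and Naumov~\cite{mn26} studied mechanisms that make at least $k$ agents responsible for each harmful outcome.

\subsection{Gap and Diffusion as Mirror Images}

As in~\cite{jn25}, responsibility is understood counterfactually, after the principle of alternative possibilities discussed by Frankfurt~\cite{f69}. An agent is responsible for a harmful outcome if, when her turn came, she had an action that would have excluded harm whatever the later agents did.

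Table~\ref{table:examples} shows two examples used in~\cite{jn25}. In the Clemency mechanism, which comes from~\cite{s24}, a board decides whether to support a prisoner's petition ($a=1$), and then a governor decides whether to grant it ($b=1$). The prisoner is spared only if $a\wedge b$ holds. Suppose that the board refuses. Its support would not have guaranteed the prisoner's survival, and the governor can no longer change anything. So, there is a gap.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc}
\toprule
Clemency & $b=0$ & $b=1$\\
\midrule
$a=0$ & harm & harm\\
$a=1$ & harm & \\
\bottomrule
\end{tabular}
\hspace{10mm}
\begin{tabular}{c|cc}
\toprule
Pollution & $b=0$ & $b=1$\\
\midrule
$a=0$ & & \\
$a=1$ & & harm\\
\bottomrule
\end{tabular}
\caption{A mechanism with a gap (left) and a mechanism with diffusion (right)}
\label{table:examples}
\end{table}

In the Pollution mechanism, which comes from~\cite{h16}, two factories decide in turn whether to pollute a river ($a=1$ and $b=1$, respectively). The fish survive only if $\neg(a\wedge b)$ holds. When both factories pollute, either one could have saved the fish. So, there is diffusion.

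The two constraints are negations of each other, and the two defects have a common cause: one action of the first agent settles the outcome, while another leaves it open. If the settled outcome is harmful, we see a gap. If it is harmless, we see diffusion. This suggests looking for gaps by testing the negated constraint for diffusion.

\subsection{Contribution and Outline}

Let $M$ be a sequential mechanism with constraint $\gamma$, and let $M^\neg$ be the same mechanism with constraint $\neg\gamma$. We prove that
\begin{equation}\label{duality}
M\in\GDF
\quad\text{iff}\quad
\gamma\text{ is satisfiable, }\ M\in\DF,\ \text{ and }\ M^\neg\in\DF.
\end{equation}
The right-hand side does not mention gaps, so the $\Pi_2$ upper bound for $\GDF$ follows at once from the one for $\DF$.

The proof of that bound in~\cite[Lemmas 6--10]{jn25} introduces partial mechanisms and an auxiliary class of ``responsibility-free'' mechanisms, builds a quantified formula by recursion, and uses three backward inductions. Here these are replaced by two direct arguments, Lemma~\ref{sibling lemma} and Lemma~\ref{duality lemma}. We also prove all the remaining bounds, so that the three completeness theorems are obtained in full. The two hardness reductions below are those of~\cite[Lemmas 3 and 5]{jn25}. The third reduction in that work turns out to be unnecessary, because the first one produces only gap-free mechanisms.

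The closest precursor of our argument is Naumov and Tao's study of diffusion~\cite{nt25diffusion}, in which agents are responsible for every outcome, harmful or not. After reducing a decision tree to a canonical form by bisimulation, they show that a leaf of a diffusion-free tree has only leaves as siblings~\cite[Lemma 18]{nt25diffusion} and conclude that the tree is an elected dictatorship. The forward direction of our Lemma~\ref{sibling lemma} finds two responsible agents in the same way as their lemma does. For non-constant $\gamma$, the right-to-left direction of~\eqref{duality} can also be deduced from their theorem. To our knowledge, the left-to-right direction and the application to complexity are new. The distinction between open and settled histories, and the device of passing to a last open history, are familiar from valency arguments in distributed computing~\cite{flp85,h91}. None of these results is assumed below.

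Sections~\ref{hierarchy section} and~\ref{setting section} fix the terminology. Sections~\ref{DF section} and~\ref{GF section} treat $\DF$ and $\GF$. Section~\ref{GDF section} proves equivalence~\eqref{duality} and derives the complexity of $\GDF$.

\section{Technical Results}

\subsection{Boolean Formulae and the Polynomial Hierarchy}\label{hierarchy section}

We rely only on the following standard facts~\cite{s76,w76}. Reductions are polynomial-time many-one reductions throughout.

A set is in $\Pi_k$ iff membership in it can be expressed by $k$ alternating blocks of quantifiers over strings of polynomial length, the first block universal, followed by a polynomial-time condition. The class $\Pi_2$ contains {\sf NP} and is closed under intersection and under reductions. For quantifier-free Boolean formulae $\phi$ and disjoint sets of variables $\mathbf{x},\mathbf{y},\mathbf{z}$, deciding the truth of closed formulae $\forall\mathbf{x}\exists\mathbf{y}\,\phi$ is $\Pi_2$-complete, and deciding the truth of closed formulae $\forall\mathbf{x}\exists\mathbf{y}\forall\mathbf{z}\,\phi$ is $\Pi_3$-complete.

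\subsection{Formal Setting}\label{setting section}

The first three definitions restate the model of~\cite{jn25}.

\begin{definition}
A {\bf\em mechanism} $M=(n,\mathbf{v},\gamma)$ consists of a number $n\ge 0$ of agents, a list $\mathbf{v}=\mathbf{v}_1,\dots,\mathbf{v}_n$ of disjoint finite ordered sets of Boolean variables, and a quantifier-free Boolean formula $\gamma$ in these variables, called the (deontic) constraint.
\end{definition}

An {\em action} of agent $i$ is an assignment of Boolean values to the variables in $\mathbf{v}_i$. Each agent has at least one action, even if $\mathbf{v}_i$ is empty. A {\em profile} is a sequence $\mathbf{s}=\mathbf{s}_1,\dots,\mathbf{s}_n$ in which $\mathbf{s}_i$ is an action of agent $i$. A profile is {\em good} if it satisfies $\gamma$ and {\em bad} otherwise.

\begin{definition}\label{responsibility}
Agent $i$ is {\bf\em responsible} under a profile $\mathbf{s}$ if $\mathbf{s}$ is bad and agent $i$ has an action $\mathbf{a}$ such that all profiles beginning with $\mathbf{s}_1,\dots,\mathbf{s}_{i-1},\mathbf{a}$ are good.
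\end{definition}

\begin{definition}
A mechanism belongs to $\DF$, $\GF$, or $\GDF$ if the number of agents responsible under each bad profile is, respectively, at most one, at least one, or exactly one.
\end{definition}

A {\em history} is a sequence $\mathbf{s}_1,\dots,\mathbf{s}_k$ of actions of the first $k$ agents, where $0\le k\le n$. We write $|h|$ for the length of a history $h$. Every history counts as a prefix and as an extension of itself. The {\em children} of $h$ are its extensions of length $|h|+1$.

\begin{definition}
A history is {\bf\em safe} if all profiles extending it are good, {\bf\em doomed} if all of them are bad, and {\bf\em open} if it extends both to a good profile and to a bad one.
\end{definition}

Each history is of exactly one of these three types, and a profile is never open. Prefixes of an open history are open, and extensions of a doomed history are doomed. In these terms, Definition~\ref{responsibility} says that, for a bad profile~$\mathbf{s}$,
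\begin{equation}\label{safe child}
\text{agent $i$ is responsible under $\mathbf{s}$}
\quad\text{iff}\quad
\mathbf{s}_1,\dots,\mathbf{s}_{i-1}\text{ has a safe child.}
\end{equation}

\subsection{Diffusion-Free Mechanisms}\label{DF section}

We begin by showing that the pattern seen in the Pollution mechanism is the only source of diffusion.

\begin{lemma}\label{sibling lemma}
$M\in\DF$ iff no history of $M$ has both a safe child and an open child.
\end{lemma}
\begin{proof}
$(\Rightarrow):$ Suppose that a history $h$ has a safe child and an open child~$c$. Let $w$ be a longest open extension of $c$. Being open, $w$ is not a profile, and it extends to a good profile and to a bad profile $\mathbf{s}$. The child of $w$ that leads to the good profile is not doomed. It is not open either, by the choice of $w$, so it is safe. Thus, $h$ and $w$ are two different prefixes of $\mathbf{s}$ with a safe child. By~\eqref{safe child}, two agents are responsible under $\mathbf{s}$.

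\noindent
$(\Leftarrow):$ Suppose that agents $i<j$ are responsible under a bad profile $\mathbf{s}$. By~\eqref{safe child}, the history $\mathbf{s}_1,\dots,\mathbf{s}_{i-1}$ has a safe child. Its child $\mathbf{s}_1,\dots,\mathbf{s}_i$ is open, since it extends both to $\mathbf{s}$ and to a safe child of $\mathbf{s}_1,\dots,\mathbf{s}_{j-1}$.
\end{proof}

\begin{lemma}\label{DF upper}
$\DF\in\Pi_2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{sibling lemma}, $M\in\DF$ iff {\em for all} histories $c,d$ and profiles $\mathbf{p},\mathbf{q}$ {\em there is} a profile $\mathbf{r}$ with the following property: if $c$ and $d$ are children of the same history, $\mathbf{p}$ is a good extension of $c$, and $\mathbf{q}$ is a bad extension of $c$, then $\mathbf{r}$ is a bad extension of $d$. This property can be tested in polynomial time.
\end{proof}

The next lemma provides the lower bounds for both $\DF$ and $\GDF$.

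\begin{lemma}\label{DF lower}
Both $\DF$ and $\GDF$ are $\Pi_2$-hard.
\end{lemma}
\begin{proof}
Given a closed formula $\forall\mathbf{x}\exists\mathbf{y}\,\phi$, take two new variables $t_1,t_2$ and let $M$ be the two-agent mechanism with
$$
\mathbf{v}_1=\mathbf{x}\cup\{t_1\},\qquad
\mathbf{v}_2=\mathbf{y}\cup\{t_2\},\qquad
\gamma=(\neg\phi\wedge t_1)\vee t_2.
$$
Agent 2 can always secure $\gamma$ by setting $t_2=1$, so she is responsible under every bad profile. Bad profiles exist: take $t_1=t_2=0$. Hence, each of the statements $M\in\DF$ and $M\in\GDF$ holds iff the empty history has no safe child. An action of agent 1 is such a child iff it sets $t_1=1$ and gives $\mathbf{x}$ a value for which $\forall\mathbf{y}\neg\phi$ holds. There is no such action iff $\forall\mathbf{x}\exists\mathbf{y}\,\phi$ is true.
\end{proof}

Lemmas~\ref{DF upper} and~\ref{DF lower} give the first of the three results.

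\begin{theorem}
Deciding whether a mechanism belongs to $\DF$ is $\Pi_2$-complete.
\end{theorem}

\subsection{Gap Problem}\label{GF section}

For $\GF$, the upper bound is a matter of counting the quantifiers in the definition.

\begin{lemma}\label{GF upper}
$\GF\in\Pi_3$.
\end{lemma}
\begin{proof}
By~\eqref{safe child}, $M\in\GF$ iff {\em for each} profile $\mathbf{s}$ {\em there is} a history $c$ such that {\em for each} profile $\mathbf{r}$ the following holds: if $\mathbf{s}$ is bad, then $c$ is a child of a prefix of $\mathbf{s}$, and $\mathbf{r}$ is not a bad extension of $c$. This condition can be tested in polynomial time.
\end{proof}

\begin{lemma}\label{GF lower}
Membership in $\GF$ is $\Pi_3$-hard.
\end{lemma}
\begin{proof}
Given a closed formula $\forall\mathbf{x}\exists\mathbf{y}\forall\mathbf{z}\,\phi$, take a new variable $t$ and let $M$ be the three-agent mechanism with
$$
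\mathbf{v}_1=\mathbf{x},\qquad
\mathbf{v}_2=\mathbf{y}\cup\{t\},\qquad
\mathbf{v}_3=\mathbf{z},\qquad
\gamma=\phi\wedge t.
$$
Agent 2 is responsible under a bad profile iff $\exists\mathbf{y}\forall\mathbf{z}\,\phi$ holds for the value of $\mathbf{x}$ in that profile. So, if the given formula is true, then $M\in\GF$.

If it is false, take a profile with $t=0$ and with a value of $\mathbf{x}$ for which $\exists\mathbf{y}\forall\mathbf{z}\,\phi$ fails. This profile is bad, and agent 2 is not responsible under it. Neither is agent 1, since each of her actions can be followed by $t=0$. Neither is agent 3, since $t=0$ is fixed before her turn. Therefore, $M\notin\GF$.
\end{proof}

Combining Lemmas~\ref{GF upper} and~\ref{GF lower}, we obtain the second result.

\begin{theorem}
Deciding whether a mechanism belongs to $\GF$ is $\Pi_3$-complete.
\end{theorem}

\subsection{Gap and Diffusion Problem}\label{GDF section}

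For a mechanism $M=(n,\mathbf{v},\gamma)$, let $M^\neg=(n,\mathbf{v},\neg\gamma)$. Negating the constraint exchanges safe histories with doomed ones and keeps open histories open. Hence, Lemma~\ref{sibling lemma}, applied to $M^\neg$, reads as follows:
\begin{equation}\label{dual sibling}
\begin{gathered}
M^\neg\in\DF\quad\text{iff}\\
\text{no history of $M$ has both a doomed child and an open child.}
\end{gathered}
\end{equation}
We can now prove equivalence~\eqref{duality}. In the proof, responsibility and the types of profiles and histories always refer to $M$.

\begin{lemma}\label{duality lemma}
A mechanism $M=(n,\mathbf{v},\gamma)$ belongs to $\GDF$ iff $\gamma$ is satisfiable, $M\in\DF$, and $M^\neg\in\DF$.
\end{lemma}
\begin{proof}
$(\Rightarrow):$ We have $M\in\DF$ by definition. If $\gamma$ were unsatisfiable, then every profile would be bad and nobody would be responsible under it. So, $\gamma$ is satisfiable.

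Suppose that $M^\neg\notin\DF$. By~\eqref{dual sibling}, some history $h$ has a doomed child $d$ and an open child. Extend $d$ to a profile $\mathbf{s}$, which is necessarily bad. Every prefix of $h$ has an open child, because prefixes of open histories are open. By Lemma~\ref{sibling lemma} and $M\in\DF$, no prefix of $h$ has a safe child. The other prefixes of $\mathbf{s}$ extend $d$, so they have no safe child either. By~\eqref{safe child}, nobody is responsible under $\mathbf{s}$, which contradicts $M\in\GDF$.

\noindent
$(\Leftarrow):$ Since $M\in\DF$, it suffices to find an agent responsible under a given bad profile $\mathbf{s}$. Let $d$ be the shortest doomed prefix of $\mathbf{s}$; there is one because $\mathbf{s}$ itself is doomed. As $\gamma$ is satisfiable, $d$ is not the empty history, so it is a child of a history $h$. By the choice of $d$, history $h$ is not doomed, and hence it has a child that is not doomed. By~\eqref{dual sibling}, this child is not open, so it is safe. By~\eqref{safe child}, agent $|h|+1$ is responsible under $\mathbf{s}$.
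\end{proof}

\begin{lemma}\label{GDF upper}
$\GDF\in\Pi_2$.
\end{lemma}
\begin{proof}
The first condition in Lemma~\ref{duality lemma} is in {\sf NP}. The other two are in $\Pi_2$ by Lemma~\ref{DF upper}, since $M^\neg$ is computable from $M$ in polynomial time. Thus, $\GDF$ is an intersection of three sets from $\Pi_2$.
\end{proof}

Together with Lemma~\ref{DF lower}, this yields the last result.

\begin{theorem}
Deciding whether a mechanism belongs to $\GDF$ is $\Pi_2$-complete.
\end{theorem}

\section{Conclusion}

We have reproved the three completeness theorems of Jiang and Naumov for sequential mechanisms with Boolean constraints. Diffusion occurs exactly when a safe history has an open sibling. If there is no diffusion and the constraint is satisfiable, then a gap occurs exactly when a doomed history has an open sibling. Negating the constraint turns one pattern into the other, and this is why excluding both defects is no harder than excluding diffusion alone.

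The absence of diffusion is essential to this description of gaps. If three agents choose $a$, $b$, and $c$ in turn under the constraint $a\vee(b\wedge c)$, then the history $a=0$ has a doomed child and an open child. Yet there is no gap, because the first agent is responsible for every violation. In general, a test for gaps has to search for such an earlier agent and her safe action. In a diffusion-free mechanism, Lemma~\ref{sibling lemma} shows that the search can never succeed.

\end{document}
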